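# RELAY: Tempered Optimism for Reinforcement Learning That Dominates Every Agent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

V-MAX is optimistic only about experience it has not yet had. Its authors hoped that this would make it dominate R-MAX on all MDPs. This paper determines how far a learner can dominate *any* other agent, even one that knows the MDP. We introduce *RELAY*, a learner for episodic MDPs with $S$ states and $A$ actions. In the increasing convex order, its cumulative loss is at most $\rho$ times that of any other agent, plus a constant. Neither quantity depends on the number of episodes, their length, or a confidence level. The factor $\rho$ can be arbitrarily close to $N=S(A-1)+1$, and no learner achieves less than $N$. We also find the exact cost of this guarantee: a factor $\mu$ in expected loss is compatible with it precisely when $1/\mu+(N-1)/\rho\le 1$, up to boundary points. By comparison, V-MAX with a conservative threshold needs a factor of at least $A^S$, and R-MAX and no-regret learners have no finite factor. RELAY stores a weight for every policy, so it is not computationally efficient.

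**Keywords:** Reinforcement learning, Stochastic dominance, Exploration

## 1. INTRODUCTION

An agent in an unknown *Markov decision process* (MDP) must try actions whose consequences it cannot predict. *PAC-MDP* algorithms such as R-MAX [5] limit the resulting damage, but only outside a failure event of probability $\delta$. The user chooses $\delta$ in advance, usually through a sample threshold $m$, and a cautious choice is paid for on every run.

Rao and Whiteson's V-MAX [12] suggests that something better is possible. It counts every outcome it has observed and assumes the best only about the visits still to come. In their experiments, a cautious $m$ cost almost nothing. They also proposed showing that V-MAX dominates R-MAX on all MDPs.

With a single state, the first observation has an exact explanation, which is itself a dominance property. For large $m$, V-MAX plays the action with the least total loss so far. With $A$ actions, it therefore loses at most about $A$ times as much as any fixed action, on every sequence of outcomes. It can have a very bad run only if the best action does too, so it needs no $\delta$.

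This paper asks whether such a guarantee is possible in general MDPs. Treating each policy as an action gives the factor $A^S$, and we show that V-MAX does no better. A polynomial factor requires sharing experience among policies. The usual way to share it is to estimate a model, but the model can be wrong far more often than a good policy fails.

We describe *RELAY*, which shares experience without estimating anything. It attains every factor above
$$N=S(A-1)+1$$
at all confidence levels simultaneously, against all agents (Theorem 1). One parameter trades this factor against expected loss, and the whole resulting curve is optimal (Theorem 2). For this purpose, the class of MDPs is exactly as hard as a bandit with $N$ arms. Cycles, rare transitions and long episodes do not increase either factor.

Section 2 defines dominance and reviews earlier work. Section 3 presents RELAY and its analysis. Section 4 proves lower bounds on two families of MDPs, and Section 5 discusses what remains open.

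## 2. BACKGROUND

An episodic MDP has $S$ states, $A\ge2$ actions and a start state $s_0$. Taking action $a$ in state $s$ produces a loss $c\ge0$ and a successor $s'$, drawn from a joint distribution that depends only on $(s,a)$. The successor is either a state or the symbol $\bot$, which ends the episode. We assume that from every state, however actions are chosen, the episode almost surely ends and has total loss at most 1.

Loss is shortfall from the maximal reward. The model includes tasks that end in success or failure. It includes finite-horizon tasks, with the step made part of the state. It also includes discounted tasks with restarts: end each step's episode with probability $1-\gamma$, and charge $1-r/R_{\max}$ for the last reward $r$.

An *agent* is any randomised, history-dependent rule for choosing actions, and may depend on the MDP. A *learner* is an agent that is not told the outcome distributions. A *policy* maps states to actions, and $\Pi$ is the set of all $A^S$ policies. We write $L_K$ and $L_K^\sigma$ for the total losses of the learner and of an agent $\sigma$ over $K$ episodes. The least expected loss of one episode is $\ell^*$.

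*Definition 1.* For $0<\delta\le1$, the *conditional value at risk* of a bounded random variable $X$ on a space with measure $P$ is
$$\mathrm{CVaR}_\delta(X)=\sup\{E_Q X:\ dQ/dP\le1/\delta\},$$
where $Q$ ranges over probability measures.

This is the mean of the worst $\delta$-fraction of outcomes, so it bounds the $(1-\delta)$-quantile.

*Definition 2.* Fix $S$ and $A$. A learner is *$(\rho,\mu)$-dominant* if there is a constant $b$ such that, for every MDP of this size, every agent $\sigma$, every $K$ and every $\delta\in(0,1]$,
$$\mathrm{CVaR}_\delta(L_K)\le\rho\,\mathrm{CVaR}_\delta(L_K^\sigma)+b, \tag{1}$$
$$E L_K\le\mu\,EL_K^\sigma+b. \tag{2}$$

Inequality (1) for all $\delta$ is the *increasing convex order*. It is equivalent to $Eu(L_K)\le Eu(\rho L^\sigma_K+b)$ for every increasing convex $u$ [13, Section 4.A]. It is informative when good behaviour loses less than about $1/\rho$ per episode. Stochastic dominance up to a factor has previously been used to compare online algorithms [3].

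To describe V-MAX [12] in terms of loss, let $D=V_{\max}-\tilde Q$, with no further discounting and $D(\bot,\cdot)=0$. Its update becomes
$$D(s,a)=\frac1m\sum_i\Big(c_i+\min_{a'}D(s_i',a')\Big). \tag{3}$$
The sum is over the outcomes observed at $(s,a)$, up to the first $m$. R-MAX instead keeps $D(s,a)=0$ until all $m$ have been observed. Both choose an action minimising $D$. As in [12], ties go to the least tried action and then to the lowest index.

Mistake-by-mistake dominance, as proposed in [12], already fails with one state, two actions and $m\ge3$. Suppose action 1 is worse but succeeds on its first two tries, while action 2 fails on its first. Both algorithms play 1, 2, 1. With the same data, R-MAX then plays 2 and V-MAX plays 1. Definition 2 therefore compares distributions.

More recent work gives much sharper bounds than those for R-MAX. For horizon $H$, $S$ states per step and optimal cost $c^*\in[0,H]$, Zhang et al. [16] obtain regret
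$$\tilde O\big(\sqrt{SAH^2Kc^*}+SAH^2\big)$$
with probability $1-\delta$. Zhou et al. [17] obtain $\tilde O(\sqrt{SAK}+S^8A^3)$ for time-homogeneous MDPs with returns in $[0,1]$, with no dependence on the horizon. Both bounds hide factors in $\ln(K/\delta)$. The tails of the regret have been studied for bandits [6, 14] and for optimistic RL [9]. In particular, Simchi-Levi et al. [14] determine how the order of the expected regret trades against its tail.

These results measure the learner against the optimal *mean*. Inequality (1) requires its tail to follow the comparator's tail, however thin that is. Section 4.1 shows that no learner with sublinear regret can do so.

## 3. METHOD

Consider first one state and one-step episodes. When $m\ge K$, Equation 3 selects an action with the least total loss. This is the classical *least-failures rule* [4, 8]. The totals of the actions never differ by more than 1. Hence, for every action $a$,
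$$L_K\le A\cdot(\text{loss observed on }a)+A-1.$$
The observed losses are the beginning of a genuine run of $a$. This gives (1) against fixed actions, with $\rho=A$.

To extend the argument, we need a genuine partial run of *every policy*. RELAY gives each policy a virtual *runner*. The runner can ride along with the learner while the two agree on the action. When they disagree, it gets off and waits in that state. It can resume on any later visit at which the learner takes its action. A runner is charged only for the steps it rides, and the unobserved remainder of its trip is treated as free. This is tempered optimism, applied once per trip rather than once per state-action pair.

The learner chooses actions by a weighted vote of the runners in its current state. This prevents much weight from being stranded in any one state. Almost all of the learner's loss is then charged to runners.

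The weight update is that of weighted majority [10]. Joining transitions into artificial trajectories is known from offline RL [7, 11]. The bound on stranded weight is in the spirit of the bounded-buffer argument for the Slide routing protocol [1].

### 3.1 The RELAY Algorithm

RELAY, given in Algorithm 1, tracks only the distribution of each runner. For a policy $\pi$, $q(\pi,s)$ is the probability that its runner is waiting at $s$, and $\beta(\pi)$ is the probability that it is riding. Otherwise it is idle. The weights $w(\pi)$ sum to a parameter $M\ge N$. The *load* $\lambda$ is the total weight riding. Assignments involving a free $\pi$, $s'$ or $a'$ are made for all its values.

**Algorithm 1: RELAY**

```
Input: S, A, M ≥ N, 0 < η ≤ 1/2
 1  w(π) ← M/|Π|;  q(π,s') ← 0
 2  for each episode do
 3      I ← Σ_π w(π)(1 − Σ_s q(π,s))
 4      β(π) ← (1 − Σ_s q(π,s))/I;  y(π) ← 0;  λ ← 1
 5      while the episode has not ended do
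 6          Observe state s;  q(π,s) ← q(π,s) + β(π)
 7          v(a') ← Σ_{π: π(s)=a'} w(π) q(π,s)
 8          a ← argmax_{a'} v(a');  λ ← min(λ, v(a))
 9          β(π) ← (λ/v(a)) q(π,s) 1[π(s)=a];  q(π,s) ← q(π,s) − β(π)
10          Execute a and observe loss c;  y(π) ← y(π) + β(π) c
11      end
12      z ← 1 − (η/M) Σ_π w(π) y(π)
13      w(π) ← w(π)(1 − η y(π))/z;  q(π,s') ← z q(π,s')
14  end
```

The parameters select the guarantee and need not be fitted to the task. For example, $M=N$ and $\eta=1/2$ work for all MDPs of the given size, all $K$ and all $\delta$.

### 3.2 Dominance of RELAY

Lemmas 1 and 2 bound the learner's loss by that of any runner. They hold for every sequence of finite episodes with losses at most 1, whatever states are visited. Lemma 3 compares the runners with optimal behaviour, and Lemma 4 converts that comparison to CVaR. Theorem 1 combines them.

Let $Q(s)=\sum_\pi w(\pi)q(\pi,s)$ be the weight waiting at $s$. Let $y_k(\pi)\in[0,1]$ be the value of $y(\pi)$ at the end of episode $k$, and let $Y_K(\pi)=\sum_{k\le K}y_k(\pi)$.

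**LEMMA 1.** *Outside Lines 6–9, we have $\sum_\pi w(\pi)=M$ and $Q(s)\le A-1$ for all $s$. During each episode, outside those lines,*
$$I\ge M-N+1\ge1,\qquad \sum_\pi w(\pi)\beta(\pi)=\lambda\in(0,1],\qquad \beta(\pi)+\sum_sq(\pi,s)\le1 .$$

PROOF. We use induction on the operations. The claims about $w$ and $Q$ hold initially. At Line 3,
$$I=M-\sum_sQ(s)\ge M-S(A-1)=M-N+1.$$
Line 4 then establishes the other two displayed claims.

Lines 6–9 preserve $\beta(\pi)+\sum_sq(\pi,s)$. The votes sum to at least the arriving load, so $v(a)>0$. Line 9 makes the riding weight equal to the new $\lambda$.

If $v(a)$ is at least the arriving load, then as much weight leaves $s$ as arrived, and $Q(s)$ is unchanged. Otherwise $v(a)<1$, and all weight voting for $a$ leaves. What remains is
$$\sum_{a'\ne a}v(a')\le(A-1)v(a)\le A-1.$$

Finally, $0<z\le1$. Line 13 preserves the total weight, does not increase $q$, and multiplies each product $w(\pi)q(\pi,s)$ by $1-\eta y(\pi)\le1$. □

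**LEMMA 2.** *Let*
$$\alpha=\frac{1+\eta}{1-\eta}M,\qquad b_0=\frac{(1+\eta)MS\ln A}{\eta}+N-1.$$
*Then $L_K\le\alpha Y_K(\pi)+b_0$ for every $\pi$ and $K$.*

PROOF. Let $\ell_k\le1$ be the loss in episode $k$ and $\lambda_k$ its final load. Put $x_k=\sum_\pi w(\pi)y_k(\pi)$, using the weights in force during that episode. By Lemma 1, $x_k$ is the sum of $\lambda c$ over the episode's steps. The load never increases within an episode, so
$$\ell_k-x_k\le(1-\lambda_k)\ell_k\le1-\lambda_k.$$

The total waiting weight $\sum_sQ(s)$ rises by exactly $1-\lambda_k$ during the episode. Line 13 then lowers it by
$$\eta\sum_\pi w(\pi)y_k(\pi)\sum_sq(\pi,s)\le\eta x_k.$$
It starts at 0 and is at most $N-1$ after every episode. Thus $\sum_k(1-\lambda_k)\le N-1+\eta\sum_kx_k$, and
$$L_K\le(1+\eta)\sum_kx_k+N-1. \tag{4}$$

The normaliser in episode $k$ is $z_k=1-\eta x_k/M$. The final weight of $\pi$ is at most $M$, which means that $\prod_k(1-\eta y_k(\pi))\le|\Pi|\prod_kz_k$. Taking logarithms and using $u\le-\ln(1-u)\le u/(1-u)$ gives
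$$\frac\eta M\sum_kx_k\le\ln|\Pi|+\frac{\eta}{1-\eta}Y_K(\pi).$$
Substitute this into (4). □

For $\theta\ge0$, let $F_\theta(s)$ be the infimum, over all agents, of $Ee^{\theta X}$, where $X$ is the loss of an episode started at $s$. Thus $1\le F_\theta\le e^\theta$, and we set $F_\theta(\bot)=1$.

**LEMMA 3.** *Let $Y=\min_\pi Y_K(\pi)$. For every $\theta\ge0$,*
$$Ee^{\theta Y}\le F_\theta(s_0)^K,\qquad EY\le\frac{K\ell^*}{M-N+1}.$$

PROOF. Fix $\pi$. We construct an actual runner, initially idle, using private random numbers that are independent of the learner's history.

- At the start of an episode, an idle runner begins riding at $s_0$ with probability $1/I$.
- At a step in state $s$, a runner that is riding or is waiting at $s$ rides this step with probability $(\lambda/v(a))\mathbf 1[\pi(s)=a]$. Otherwise it waits at $s$. This is decided before the outcome of the step is drawn.
- At the end of an episode, a riding runner becomes idle. A waiting runner becomes idle with probability $1-z$.

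The runner has no effect on the learner. Conditional on the learner's entire history $\mathcal H$, it is therefore a Markov chain with the probabilities just listed. Lines 4, 6, 9 and 13 are the forward equations of that chain. If $Z$ is the total loss of the steps it rides, then
$$E[Z\mid\mathcal H]=Y_K(\pi). \tag{5}$$

Now fix $\theta$. Conditioning on the first step of an arbitrary agent shows that
$$F_\theta(s)\ge\min_aE\big[e^{\theta c}F_\theta(s')\mid s,a\big].$$
Choose $\pi(s)$ to attain this minimum at every $s$. Let $Z_t$ be the runner's loss so far. Let $\xi_t$ be its location, taken to be $\bot$ when it is idle. Consider $e^{\theta Z_t}F_\theta(\xi_t)$, adapted to the joint past of the learner and the runner.

A ridden step uses the action $\pi(\xi_t)$ and has a fresh outcome, so it does not increase this quantity in conditional expectation. Other steps leave it unchanged. Becoming idle cannot increase it, because $F_\theta\ge1$. The start of an episode multiplies it by at most $F_\theta(s_0)$.

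Dividing by $F_\theta(s_0)$ at each start therefore gives a nonnegative supermartingale. Stopping after episode $K$ yields $Ee^{\theta Z}\le F_\theta(s_0)^K$. The first claim follows from (5), Jensen's inequality and $Y\le Y_K(\pi)$.

For the second claim, let $J(s)\ge0$ be the least expected loss from $s$, with $J(\bot)=0$. Choose $\pi$ in the same way, so that $E[c+J(s')\mid s,\pi(s)]\le J(s)$. Then $Z_t+J(\xi_t)$ can increase in conditional expectation only at the start of an episode. There it increases by at most $\ell^*/I\le\ell^*/(M-N+1)$. Hence $EZ\le K\ell^*/(M-N+1)$, and (5) completes the proof. □

Exponential moments give an upper bound on CVaR, known as the entropic value at risk [2]. We need a converse for adaptive agents. The proof uses Cramér's exponential change of measure, stopped before its density can exceed $1/\delta$.

**LEMMA 4.** *Let $X_1,\dots,X_K\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and let $\psi_k(\theta)=\ln E[e^{\theta X_k}\mid\mathcal F_{k-1}]$. Let $Y$ be bounded. Suppose a deterministic function $\psi$ satisfies $\ln Ee^{\theta Y}\le K\psi(\theta)$ and $\psi(\theta)\le\psi_k(\theta)$ for all $k$ and all $\theta\ge0$. Then, for all $\delta\in(0,1]$ and $\eta\in(0,1)$,*
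$$\mathrm{CVaR}_\delta(Y)\le\frac{1}{1-\eta}\,\mathrm{CVaR}_\delta\Big(\sum_kX_k\Big)+\frac3{\eta^2}.$$

PROOF. By continuity we may take $\delta<1$. Put $h=\ln(1/\delta)/K$ and $x=\mathrm{CVaR}_\delta(Y)/K$. We may assume $x>0$. Every $Q$ in Definition 1 satisfies $e^{\theta E_QY}\le E_Qe^{\theta Y}\le e^{K\psi(\theta)}/\delta$. Hence
$$\theta x\le\psi_k(\theta)+h\qquad\text{for all }\theta\ge0. \tag{6}$$

Letting $\theta\to\infty$ shows that the conditional essential supremum of $X_k$ is at least $x$. In particular $x\le1$. It also follows that there is a least $\theta_k\ge0$ with $\psi_k'(\theta_k)\ge(1-\eta)x$, and this $\theta_k$ is $\mathcal F_{k-1}$-measurable.

If $\theta_k>0$, then equality holds, and convexity gives $\psi_k(\theta_k)\le\theta_k(1-\eta)x$. Together with (6), this shows that in all cases
$$\theta_k\le\bar\theta:=\frac{h}{\eta x}.$$

Let $W_k=\sum_{j\le k}\theta_j(X_j-x)$. Let $\tau$ be the first $k\ge0$ such that $k=K$ or $(k+1)h+W_k+\bar\theta>Kh$. Define a probability measure $Q$ by the stopped martingale
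$$\frac{dQ}{dP}=\exp\sum_{k\le\tau}\big(\theta_kX_k-\psi_k(\theta_k)\big).$$
By (6), the exponent is at most $\tau h+W_\tau$. This is 0 if $\tau=0$. Otherwise it is at most $\tau h+W_{\tau-1}+\bar\theta\le Kh$, because we did not stop at $\tau-1$. Thus $dQ/dP\le1/\delta$.

Under $Q$, on the event $k\le\tau$, the conditional mean of $X_k$ is $\psi_k'(\theta_k)$. Consequently,
$$\mathrm{CVaR}_\delta\Big(\sum_kX_k\Big)\ge(1-\eta)\,x\,E_Q\tau. \tag{7}$$

It remains to show that $\tau$ is close to $K$. Put $u=\eta\theta_k/\bar\theta\in[0,\eta]$. If $k\le\tau$ and $\theta_k>0$, then
$$E_Q\big[e^{u(X_k-x)}\mid\mathcal F_{k-1}\big]\le\exp\big((1-\eta)x(e^u-1)-ux\big)\le1,$$
since $e^u-1\le u/(1-\eta)$. If $\theta_k=0$, the expectation equals 1. Therefore $E_Qe^{\eta W_\tau/\bar\theta}\le1$, which implies $E_QW_\tau^+\le\bar\theta/\eta$.

The definition of $\tau$ gives $(K-\tau)h\le h+\bar\theta+W_\tau^+$. So
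$$x\,E_Q(K-\tau)\le x+\frac1\eta+\frac1{\eta^2}\le\frac3{\eta^2}.$$
Combining this with (7) proves the lemma. □

**THEOREM 1.** *For every $M\ge N$ and $0<\eta\le1/2$, RELAY is $(\rho,\mu)$-dominant with*
$$\rho=\frac{1+\eta}{(1-\eta)^2}\,M,\qquad \mu=\frac{1+\eta}{1-\eta}\cdot\frac{M}{M-N+1},\qquad b=M\Big(\frac{2S\ln A}{\eta}+\frac{10}{\eta^2}\Big).$$

PROOF. By Lemma 2, $L_K\le\alpha Y+b_0$, where $Y=\min_\pi Y_K(\pi)$.

Let $X_k$ be the loss of $\sigma$ in episode $k$. Given its past, $\sigma$ plays that episode as some agent started at $s_0$. Hence $E[e^{\theta X_k}\mid\mathcal F_{k-1}]\ge F_\theta(s_0)$. By Lemma 3, we can apply Lemma 4 with $\psi(\theta)=\ln F_\theta(s_0)$. This gives
$$\mathrm{CVaR}_\delta(L_K)\le\frac{\alpha}{1-\eta}\mathrm{CVaR}_\delta(L_K^\sigma)+\frac{3\alpha}{\eta^2}+b_0.$$
Since $\alpha\le3M$ and $N-1\le M$, the last two terms sum to at most $b$. This proves (1).

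Lemma 3 also gives $EL_K\le\alpha K\ell^*/(M-N+1)+b_0$. Since $EL_K^\sigma\ge K\ell^*$, this proves (2). □

Taking $M=N$ and $\eta$ small brings $\rho$ arbitrarily close to $N$. Taking $M=N/\eta$ gives $\mu=1+O(\eta)$ with $\rho=O(N/\eta)$.

The next corollary makes the absence of a confidence parameter concrete.

**COROLLARY 1.** *With $M=N$ and $\eta=1/2$, for all $K$ and all $j>0$,*
$$\Pr\big(L_K\ge3N(j+S\ln A)+N\big)\le(eK\ell^*/j)^j.$$

PROOF. By Lemma 2, the event implies $Y\ge j$. If $\ell^*=0$, then $Y=0$ almost surely by Lemma 3. If $j\le K\ell^*$, there is nothing to prove. Otherwise use $F_\theta(s_0)\le1+\ell^*(e^\theta-1)$ in Lemma 3, and apply Markov's inequality with $e^\theta=j/(K\ell^*)$. □

For $j=1$, the loss is $O(S^2A\ln A)$ except with probability at most $eK\ell^*$. The threshold stays the same however small that probability is.

The two benchmarks in [12] have no resets, but their largest reward can be reached and then collected indefinitely. The same lemmas give a guarantee for such tasks that requires no tuning.

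**COROLLARY 2.** *Consider a continuing MDP with step losses $1-r/R_{\max}\in[0,1]$. Suppose some policy has expected total loss at most $B$, over infinite time, from every state. A learner that knows only $S$, $A$ and $R_{\max}$ can achieve expected total loss $O((B+1)S^2A\ln A)$.*

PROOF. Use phases with $G=2,4,8,\dots$. In each phase, run a fresh copy of RELAY with $M=2N$ and $\eta=1/2$ on the losses divided by $G$. End an episode as soon as its unscaled loss reaches $G-1$, and start the next at the current state. End the phase after $K=\lceil4b_0\rceil$ episodes.

A completed episode has scaled loss in $[1/2,1]$. Let $\pi$ be the assumed policy. If the phase ends, Lemma 2 gives $K/2\le6NY_K(\pi)+K/4$, so $Y_K(\pi)\ge K/(24N)$.

Apply the last paragraph of the proof of Lemma 3, with $J\le B/G$ the scaled expected total loss of $\pi$. Cutting an episode short only lowers $Z_t+J(\xi_t)$. The expected charge to $\pi$ in the phase is therefore at most $KB/(G(N+1))$. By Markov's inequality, the phase ends with conditional probability at most $24B/G$.

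A phase costs at most $KG$, and once $G\ge96B$ it ends with probability at most $1/4$. Summing the geometric series gives $O(K(B+1))$. □

Regret terms of this order are known for stochastic shortest paths, with additional logarithmic factors in other problem quantities [15].

## 4. HARD MDPS

We now analyse two families of MDPs. The first shows that the factors in Theorem 1 cannot be improved. The second separates RELAY from V-MAX. Both arguments apply even if the learner is told $K$.

### 4.1 Comb

The Comb MDP has states $1,\dots,S$ and starts in state 1. In a state $i<S$, action 1 moves to $i+1$ with no loss. Every other state-action pair is an *exit*, so there are $S(A-1)+1=N$ exits. Exit $j$ ends the episode, with loss 1 with probability $p_j$ and loss 0 otherwise.

**THEOREM 2.** *Every $(\rho,\mu)$-dominant learner satisfies*
$$\rho\ge N\qquad\text{and}\qquad\frac1\mu+\frac{N-1}{\rho}\le1. \tag{8}$$
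*Consequently, the closure of the set of achievable pairs $(\rho,\mu)$ is exactly the set of positive pairs satisfying (8).*

PROOF. Let $f_j$ be the number of failures at exit $j$ in $K$ episodes. We first show that on every Comb, almost surely,
$$L_K\le\rho f_j+b\qquad\text{for every }j. \tag{9}$$

Fix a history that has positive probability on some Comb. Suppose it has $L$ failures, of which $f$ are at exit $j$. This history also has a positive probability $\kappa$ when all failure probabilities equal $1/2$. Change $p_j$ to $p\in(0,1/2]$, leaving the others at $1/2$. The history now has probability at least $\delta:=\kappa p^f$. Thus $\mathrm{CVaR}_\delta(L_K)\ge L$.

Let $\sigma$ always use exit $j$. Its loss is binomial, and so
$$\mathrm{CVaR}_\delta(L_K^\sigma)\le f+\frac{E(L_K^\sigma-f)^+}{\delta}\le f+\frac{K2^Kp^{f+1}}{\kappa p^f}.$$
Applying (1) and letting $p\to0$ proves (9).

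Now let every exit fail with certainty. Some exit has $f_j\le K/N$, so $K\le\rho K/N+b$ for all $K$. Hence $\rho\ge N$.

Next let $p_1=p$, and let all other exits fail with certainty. Summing (9) over those exits gives
$$L_K\ge f_1+\frac{N-1}{\rho}(L_K-b).$$
Exit 1 is used at least $K-L_K$ times, so $Ef_1\ge p(K-EL_K)$. Therefore
$$\Big(1-\frac{N-1}{\rho}+p\Big)EL_K\ge pK-\frac{N-1}{\rho}b.$$
By (2), $EL_K\le\mu pK+b$. Divide by $pK$, let $K\to\infty$, and then let $p\to0$. This yields $\mu\,(1-(N-1)/\rho)\ge1$, which completes (8).

Conversely, take any positive pair satisfying (8) and set $M=\rho$. As $\eta\to0$, the factors in Theorem 1 tend to $\rho$ and $\rho/(\rho-N+1)\le\mu$. □

Inequality (9) explains why familiar algorithms have no finite $\rho$. On the last Comb in the proof, it forces a constant fraction of episodes to use exits that always fail, with probability tending to one. This rules out sublinear regret, whether in expectation or with high probability.

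It also rules out R-MAX and V-MAX with any fixed $m$. Take $S=1$ and all $p_j=1/2$. Consider the history in which the first $m$ tries of action 1 succeed and every other try fails. Action 2 is tried at most $m$ times, while $L_K\ge K-m$.

### 4.2 Ladder

The remaining candidate is V-MAX with a conservative threshold $m\ge K$, which has the optimal factor $A$ against fixed actions in a bandit.

The Ladder MDP has states $1,\dots,S$ and starts in state 1. In each state, action 1 *descends* with probability $p\in(0,1)$ and otherwise ends the episode with no loss. All other actions descend with certainty. Descending from $i<S$ leads to $i+1$ with no loss. Descending from $S$ ends the episode with loss 1. Thus $\ell^*=p^S$.

**THEOREM 3.** *On Ladder, the first $K$ episodes of V-MAX with exact planning are the same for all $m\ge K$. For such $m$,*
$$\lim_{K\to\infty}\frac{EL_K}{K\ell^*}=\Big(\frac{A}{1+(A-1)p}\Big)^S.$$
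*Hence V-MAX with $m\ge K$ can be $(\rho,\mu)$-dominant only if $\rho\ge A^S$ and $\mu\ge A^S$.*

PROOF. Let $d(i,a)$ count the descents observed at $(i,a)$. Write $D(i)=\min_aD(i,a)$ and $D(S+1)=1$. No pair is visited more than once per episode, so Equation 3 reads
$$D(i,a)=d(i,a)\,D(i+1)/m.$$
V-MAX therefore chooses a least tried action when $D(i+1)=0$, and an action with the fewest descents otherwise. This rule does not involve $m$, so we can study a single infinite run of it.

Once $D(i+1)$ is positive, it stays positive. Under either form of the rule, if state $i$ is visited infinitely often, then almost surely every $d(i,a)$ tends to infinity. State $i+1$ is then visited infinitely often too. By induction, all the counts tend to infinity. Eventually every state uses the fewest-descents rule, and its counts differ by at most 1.

When these counts are about $d$, the state has produced $Ad+O(1)$ descents. By the strong law of large numbers, it has received $(1+o(1))(d/p+(A-1)d)$ visits. The ratio of descents to visits thus tends to $Ap/(1+(A-1)p)$.

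Multiplying over the states gives the almost sure limit of $L_K/K$. Bounded convergence gives the limit of its expectation. For the last claim, let $p\to0$ and use (2), and (1) with $\delta=1$. □

On Ladder, V-MAX is exactly invariant to conservative choices of $m$, much as in the experiments of [12]. However, it pays a factor $A$ in each state, and these factors multiply. In RELAY, each state can strand at most $A-1$ units of weight, and these amounts add.

## 5. FUTURE WORK AND CONCLUSIONS

The main open question is computational. RELAY uses time and memory proportional to $A^S$, up to polynomial factors. We do not know whether a polynomial-time learner can attain the region (8). We also have not shown that the additive constant, of order $S^2A\ln A$ for fixed $\eta$ and $M=O(N)$, is optimal.

The multiplicative question is settled. Tempered optimism lets one learner follow the entire upper tail of every other agent's loss, without being given a confidence level or a horizon. The smallest factor that can be approached is $S(A-1)+1$, and (8) gives the exact trade-off with expected loss.
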